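\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spn}{span}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ev}[1]{\xleftarrow{\,#1\,}}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{\emph{#1}}\par\smallskip\noindent}
\def\mA{{\bm A}}\def\mB{{\bm B}}\def\mC{{\bm C}}\def\mE{{\bm E}}\def\mF{{\bm F}}
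\def\mG{{\bm G}}\def\mH{{\bm H}}\def\mI{{\bm I}}\def\mM{{\bm M}}\def\mP{{\bm P}}
\def\mQ{{\bm Q}}\def\mR{{\bm R}}\def\mS{{\bm S}}\def\mT{{\bm T}}\def\mU{{\bm U}}
\def\mV{{\bm V}}\def\mW{{\bm W}}\def\mX{{\bm X}}\def\mY{{\bm Y}}\def\mZ{{\bm Z}}

\title{The Polar Cascade: A Harmonic Law of Precision for\\ Multiplication-Only Polar Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods such as \texttt{Polar Express} compute the polar factor, or the sign of a symmetric matrix, from matrix products and linear combinations. They are designed to use few products. On current hardware, however, the price of a product depends strongly on its precision. We determine how much precision is needed, in a model where linear combinations are exact and a $p$-bit product has an arbitrary normwise relative error of at most $2^{-p}$. Let the singular values lie in $[\ell,1]$, let $\varepsilon$ be the target error, and put $b=\log_2(1/(\ell\varepsilon))$. We give a method with $O(b)$ products whose $k$th most accurate product uses only $O(b/k)$ bits. We prove that this harmonic schedule is optimal up to constants, among all programs in the model that work in every dimension, whenever $\log(1/\varepsilon)=O(\log(1/\ell))$. In that regime the least total precision is $\Theta(b\log b)$ bits, while \texttt{Polar Express} and every other composition of polynomials of bounded degree need $\Omega(b^2)$. If the price of a product is quadratic in its precision, the entire polar factor costs a constant number of $b$-bit products. The same law holds for the inverse and the inverse square root of a positive definite matrix. The results are asymptotic, and the constants are large.
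\end{abstract}

\section{Introduction}
The polar factor of a matrix $\mM=\mU\bm\Sigma\mV^\T$ of full column rank is $\polar(\mM)=\mU\mV^\T$. When $\mM$ is symmetric, it is the matrix sign function. It is a classical tool of numerical linear algebra \citep{higham2008}, and the \texttt{Muon} optimizer approximates it at every training step \citep{jordan2024}. This application has renewed interest in methods built from the operation that accelerators do best, the multiplication of large matrices in low precision. \citet{amsel2025} found the most accurate composition of odd polynomials of given degrees and named the resulting method \texttt{Polar Express}. Later work has looked for cheaper polynomials outside this class \citep{du2026,rubensson2026}.

This line of work counts products. Precision is fixed in advance, and it limits both the smallest singular value $\ell$ that can be resolved and the error $\varepsilon$ that can be reached. To go further, some of the products must be made more accurate. How many of them, and by how much?

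We answer this question up to constant factors when $\log(1/\varepsilon)=O(\log(1/\ell))$. This regime includes fixed accuracy, as in deep learning, and it includes $\varepsilon\approx\ell$, as when both are set to a working precision. Put $b=\log_2(1/(\ell\varepsilon))$. In the worst-case error model of Section~\ref{sec:model}, the answer is that
\begin{center}
\emph{the $k$th most accurate product needs on the order of $b/k$ bits.}
\end{center}
A single method, which we call the \texttt{Polar Cascade}, meets this bound for all $k$ at once. Table~\ref{tab:costs} shows the consequences for three ways of pricing a product.

\begin{table}[h]
\centering
\begin{tabular}{cccc}
\toprule
Price of a $p$-bit product & Bounded-degree compositions & \texttt{Polar Cascade} & Every program\\
\midrule
$1$ & $\Omega(b)$ & $O(b)$ & $\Omega(b)$\\
$p$ & $\Omega(b^2)$ & $O(b\log b)$ & $\Omega(b\log b)$\\
$p^2$ & $\Omega(b^3)$ & $O(b^2)$ & $\Omega(b^2)$\\
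\bottomrule
\end{tabular}
\caption{Total price of the polar factor in the model of Section~\ref{sec:model} when $\log(1/\varepsilon)=O(\log(1/\ell))$. The bounds for compositions apply to \texttt{Polar Express} even if the precision of each product is tuned separately.}
\label{tab:costs}
\end{table}

\subsection{The Price of a Product}
Matrix engines are far faster on short words than on long ones, and accurate products are increasingly assembled from inaccurate ones. The splitting scheme of \citet{ozaki2012} cuts each factor into slices and multiplies the slices pairwise, so its price is quadratic in the number of bits. The modular scheme of \citet{ozaki2025} has a roughly linear price over the range its moduli allow. Emulating one double-precision product takes about $28$ to $35$ products of 8-bit integer matrices with the first scheme, and about $16$ with the second \citep{ozaki2025}. Since the price depends on the machine, we bound the whole list of precisions rather than one particular sum.

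\subsection{Computing the Polar Factor in Low Precision}
\paragraph{Compositions of polynomials.}
Newton-Schulz, the method of \citet{chen2014} and \texttt{Polar Express} all have the form
\begin{equation}\label{eq:composition}
\mX_0=\mM,\qquad \mX_t=f_t(\mX_{t-1}),
\end{equation}
with polynomials $f_t$ of small degree. For symmetric $n\times n$ inputs, \citet[Theorem~2.6]{shah2024} proves that Newton-Schulz succeeds with $O(b)$ products of $O(b+\log n)$ bits each. This is of order $b^2$ bits in all, apart from the dependence on $n$. We know of no earlier multiplication-only method with a nearly linear total for ill-conditioned inputs. The obstacle in \eqref{eq:composition} is that it forgets its input. Once a rounding error changes the sign of a small eigenvalue, no later step can notice.

\paragraph{Gram iterations and restarts.}
\citet[Appendix~J]{amsel2025} rearrange \eqref{eq:composition} for tall matrices. They form $\mX^\T\mX$, run several iterations on this small matrix to obtain a multiplier $\mQ$, and then replace $\mX$ by $\mX\mQ$. In low precision the inner loop soon becomes unstable, so they restart it every few iterations; see also \citet{dion3}. Their aim is to save rectangular products. Our starting point is that the same structure can save precision, provided that the restarts are nested. Further references are given in Appendix~\ref{app:related}.

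\subsection{Contributions}
We prove three theorems in the model of Section~\ref{sec:model}. First, for all $\ell$ and $\varepsilon$, the \texttt{Polar Cascade} computes the polar factor with $O(b/k)$ bits in its $k$th most accurate product (Theorem~\ref{thm:upper}). Second, in large enough dimension, every program needs $\Omega(\log(1/\ell)/p)-1$ products of precision above $p$, no matter how many less accurate products it uses or how it combines them (Theorem~\ref{thm:lower}). This lower bound is the main technical contribution. It does not follow from a bound on the degree, because the inaccurate products can raise the degree without limit. Third, every method of the form \eqref{eq:composition} with a bounded number of products per step needs $\Omega(\log(1/\ell))$ products of $\Omega(\log(1/\ell))$ bits each (Theorem~\ref{thm:composition}).

\paragraph{Notation.}
For matrices, $\|\cdot\|$ is the spectral norm and $\preceq$ is the positive semidefinite order. For $\mM\in\R^{m\times n}$ with $m\ge n$, the set $\sigma(\mM)$ contains all $n$ singular values. Logarithms are in base two. Throughout, $\ell,\varepsilon\in(0,1/2]$ and
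\[
L=\log(1/\ell),\qquad b=L+\log(1/\varepsilon).
\]
Implied constants are absolute unless we say otherwise.

\section{Approximations by Inexact Products}\label{sec:model}
A \emph{program} starts from $\mM$ and the identity and performs a fixed sequence of operations of two kinds. It may transpose a matrix or form a real linear combination of matrices. These operations take one pass over the entries, and we treat them as exact and free. It may also multiply two matrices $\mA$ and $\mB$ at a chosen \emph{precision} $p\ge1$. It then receives
\begin{equation}\label{eq:product}
\mA\mB+\mE,\qquad \|\mE\|\le 2^{-p}\|\mA\|\,\|\mB\|,
\end{equation}
where $\mE$ is otherwise arbitrary. All earlier results remain available. These are the operations allowed by \citet{amsel2025}, together with the usual normwise guarantee for matrix multiplication \citep{demmel2007}. Rounding the entries of both factors to $p+O(\log 2m)$ bits is enough to achieve \eqref{eq:product}.

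A program \emph{solves the $(\ell,\varepsilon)$ problem} in a given dimension if its output $\mX$ satisfies
\[
\|\mX-\polar(\mM)\|\le\varepsilon
\]
for every $\mM$ of that dimension with $\sigma(\mM)\subset[\ell,1]$ and for all errors allowed by \eqref{eq:product}. We list the precisions of its products in decreasing order, $p_{(1)}\ge p_{(2)}\ge\cdots$, and define its \emph{load} to be
\begin{equation}\label{eq:load}
\max_k\; k\,p_{(k)}\;=\;\sup_{p\ge1}\;p\cdot\#\{\text{products of precision at least }p\}.
\end{equation}
The load is at most the sum of the precisions. The second expression shows that the load of a program is at most the sum of the loads of its parts.

\section{The Harmonic Law}
\subsection{The harmonic schedule is optimal}
Our first theorem says that load $O(b)$ is enough. The method is described in Section~\ref{sec:cascade} and analyzed in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
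There is an absolute constant $C$ such that, for all $\ell,\varepsilon\in(0,1/2]$, Algorithm~\ref{alg:cascade} solves the $(\ell,\varepsilon)$ problem in every dimension $m\times n$ with $m\ge n$, and
\[
p_{(k)}\le Cb/k\qquad\text{for every }k.
\]
In particular it uses at most $Cb$ products. All but two of them multiply $n\times n$ matrices.
\end{theorem}

The converse is proved in Appendix~\ref{app:lower}. Its hard inputs are diagonal, so it also applies to the sign of a symmetric matrix.

\begin{theorem}\label{thm:lower}
Suppose that a program with $N$ products solves the $(\ell,\varepsilon)$ problem in dimension $n\times n$ for some $n\ge 2N+1$. Then for every $p\ge1$,
\begin{equation}\label{eq:lower}
\#\{\text{products of precision greater than }p\}\;>\;\frac{L-2}{9(p+9)}-1 .
\end{equation}
Consequently, for $1\le k\le (L-2)/162$, the program has at least $k$ products and
\[
p_{(k)}\ge\frac{L-2}{18k}.
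\]
If $\varepsilon<1/40$, then also $N\ge 1$ and $p_{(1)}\ge\log(1/\varepsilon)-5$.
\end{theorem}

For example, consider a Gram iteration whose inner products have precision $p$. Even if the two products at each restart are exact, \eqref{eq:lower} forces $\Omega(L/p)-1$ restarts. No redesign of the inner loop within the model avoids them.

\begin{remark}[Do adaptive coefficients help?]\label{rem:adaptive}
Some methods tune their coefficients during the run, using norms or traces \citep{yang2026}. Suppose that the coefficients and precisions may be arbitrary functions of all matrices seen so far, and that at most $N$ products are used. If $n$ is large enough in terms of $N$, some run still satisfies \eqref{eq:lower} with $p+10$ in place of $p+9$. The proof is at the end of Appendix~\ref{app:lower}.
\end{remark}

\subsection{Compositions waste precision}
We say that a program is \emph{memoryless with $r$ products per step} if it computes $\mX_0=\mM,\mX_1,\dots,\mX_T$ and outputs $\mX_T$, where $\mX_t$ is obtained from $\mX_{t-1}$ and the identity alone with at most $r$ products. Degree-5 \texttt{Polar Express} has $r=3$. The following is proved in Appendix~\ref{app:composition}.

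\begin{theorem}\label{thm:composition}
Let $\ell\le1/9$. Suppose that the program in Theorem~\ref{thm:lower} is memoryless with $r$ products per step. Then at least $L/(4r+2)$ of its products have precision greater than $L/2-4$.
\end{theorem}

\subsection{Consequences}
Because Theorems~\ref{thm:upper} and~\ref{thm:lower} match term by term, the same method is optimal under every reasonable price. The proofs for this subsection are in Appendix~\ref{app:corollaries}.

\begin{corollary}\label{cor:cost}
Let a product of precision $p$ cost $c(p)>0$, where $c$ is nondecreasing and $c(2p)/c(p)$ is bounded. Consider programs that solve the $(\ell,\varepsilon)$ problem in every dimension, and let $b\to\infty$.
\begin{enumerate}
\item[(a)] If $\log(1/\varepsilon)\le AL$ for a fixed $A$, the least total cost is $\Theta\big(\sum_{k\le b}c(b/k)\big)$. For $c(p)=p$ this is $\Theta(b\log b)$.
\item[(b)] If $c(p)=p^\alpha$ with $\alpha>1$, the least total cost is $\Theta(b^\alpha)$, with no restriction relating $\ell$ and $\varepsilon$.
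\end{enumerate}
The constants depend on $c$ and $A$. Algorithm~\ref{alg:cascade} attains both bounds.
\end{corollary}

The upper bound can also be stated for a machine with a single word length.

\begin{corollary}\label{cor:hardware}
Suppose that a machine multiplies matrices of $w$-bit integers exactly, and that $\log m=O(w)$. Then the $(\ell,\varepsilon)$ problem can be solved with $O(b+b^2/w^2)$ such products, together with entrywise operations.
\end{corollary}

The splitting scheme already uses on the order of $b^2/w^2$ machine products for one $b$-bit product. Finally, the law is not special to the polar factor.

\begin{corollary}\label{cor:inverse}
Let $\mY$ range over symmetric matrices with eigenvalues in $[\ell,1]$, where $\ell\le1/16$. Each of $\mY^{-1}$ and $\mY^{-1/2}$ can be computed to absolute error $\varepsilon$ with load $O(b)$. Any program with $N$ products that does so in a dimension $n\ge2N+1$ satisfies \eqref{eq:lower} with $L-3$ in place of $L-2$.
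\end{corollary}

\section{The Polar Cascade}\label{sec:cascade}
We write $\mX\ev{\delta}(\text{expression})$ to mean that a short, fixed expression is evaluated to absolute error at most $\delta$. If the exact value is symmetric, the result is symmetrized. This takes $O(1)$ products, whose precision is logarithmic in $1/\delta$ and in the norms of the operands (Lemma~\ref{lem:formula}).

\subsection{Nested restarts}\label{sec:precond}
We first look for any $\mQ$ with $\mQ^\T\mA\mQ\approx\mI$, where $\mA$ is positive definite. Suppose that $\mA$ has condition number about $D^2$. After a shift by about $1/D$, its condition number is about $D$, so a multiplier $\mQ_1$ for the shifted matrix can be found with half as many bits. The matrix $\mQ_1^\T\mA\mQ_1$ also has condition number about $D$. We form it accurately and restart. Precisely, with $D=2^{2^j}$ and $\delta=1/(200D^2)$, the routine $\textsc{Precond}_{j+1}(\mA)$ is
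\begin{equation}\label{eq:precond}
\begin{aligned}
\mQ_1&=\textsc{Precond}_j\big(\tfrac12\mA+\tfrac1{16D}\mI\big),&\qquad
\mA_2&\ev{\delta}\tfrac14\mQ_1^\T\mA\mQ_1,\\
\mQ_2&=\textsc{Precond}_j(\mA_2),&
\mQ&\ev{\delta}\tfrac12\mQ_1\mQ_2 .
\end{aligned}
\end{equation}
The base case $\textsc{Precond}_0$ evaluates a fixed polynomial. Each level of the recursion has twice as many products as the level above it, at half the precision. This is the harmonic schedule. A few self-correcting steps then give a routine \textsc{Factor}, which makes $\mQ^\T\mA\mQ$ as close to $\mI$ as we wish, and a routine \textsc{Invert} (Lemma~\ref{lem:factor}).

\subsection{Removing the rotation}\label{sec:refine}
If $\mZ^\T\mM^\T\mM\mZ=\mI$, then $\mM\mZ$ has orthonormal columns, but it differs from $\polar(\mM)$ by a rotation. In fact $\polar(\mM)=\mM\mZ\polar(\mZ)^\T$. We therefore need the polar factor of a square matrix $\mX$. A scaled Newton step, which replaces $\mX$ by a multiple of $\mX+\mX^{-\T}$, preserves the polar factor and halves the logarithm of the condition number \citep{higham1986}. Running all of these steps accurately would take on the order of $\log b$ products of $b$ bits, and we can afford only $O(1)$.

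Instead, we let the precision fall along with the condition number, and we repair the answer on the way back. Given $\mV$ within $\eta$ of $\polar(\mX)$, the routine $\textsc{Refine}(\mX,\mV,\eta)$ computes
\begin{equation}\label{eq:refine}
\begin{aligned}
&\mW\ev{\eta^2}\tfrac12\mV(3\mI-\mV^\T\mV),\qquad \mC\ev{\eta^2}\mW^\T\mX,\qquad \widehat\mH=\tfrac12(\mC+\mC^\T),\\
&\widehat\mS=\text{the solution of }\widehat\mH\mS+\mS\widehat\mH=\mC^\T-\mC,\text{ to error }\eta^2,\qquad
\mV'\ev{\eta^2}\mW(\mI-\widehat\mS).
\end{aligned}
\end{equation}
This roughly squares the error.

The Lyapunov equation in \eqref{eq:refine} is itself ill-conditioned. Iterative refinement reduces it to two solves with half as many bits, but each reduction loses a number of bits proportional to the logarithm of the condition number. We take two Newton steps for every such split. The number of subproblems then doubles while the loss in each falls by a factor of four, up to an additive constant, and the losses sum to $O(b)$ (Lemma~\ref{lem:lyap}).

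\subsection{The algorithm}
Algorithm~\ref{alg:cascade} assembles these pieces. All of its scalars and precisions depend only on $\ell$ and $\varepsilon$. Its norms and coefficients are at most $2^{O(b)}$ and its tolerances are at least $2^{-O(b)}$.

\begin{algorithm}[h]
\caption{The \texttt{Polar Cascade}}\label{alg:cascade}
\textbf{input:} $\mM\in\R^{m\times n}$ with $m\ge n$ and $\sigma(\mM)\subset[\ell,1]$, tolerance $\varepsilon$.\\
\textbf{output:} $\mX$ with $\|\mX-\polar(\mM)\|\le\varepsilon$.
\begin{algorithmic}[1]
\State Set $K_0=4/\ell^2$, $\delta_0=\varepsilon/(2K_0^2)$, $K_{j+1}=2\sqrt{K_j}$ and $\delta_{j+1}=\sqrt{\delta_j}/(8K_j^2)$.
\State Let $J$ be the first index with $K_J\le8$ and $\delta_J\ge2^{-15}$.
\State $\mY\ev{\delta_0}\frac12\mM^\T\mM$,\quad $\mX_0=\textsc{Factor}(\mY,\delta_0)$ \Comment{$\mX_0^\T\mY\mX_0\approx\mI$}
\For{$j=0,\dots,J-1$}
\State $\mX_{j+1}=\big(\mX_j+\textsc{Invert}(\mX_j,\delta_{j+1})\big)/K_{j+1}$ \Comment{\textsc{Invert} approximates $\mX_j^{-\T}$}
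\EndFor
\State $\mV_J\ev{2^{-16}}$ a fixed number of \texttt{Polar Express} steps applied to $\mX_J/8$
\For{$j=J-1,\dots,0$}
\State $\mV_j=\textsc{Refine}(\mX_j,\mV_{j+1},2\delta_{j+1})$ \Comment{$\mV_j\approx\polar(\mX_j)$}
\EndFor
\State $\mT\ev{\delta_0}\mX_0\mV_0^\T$ \Comment{$\mT\approx\mY^{-1/2}$}
\State \textbf{return} $\mX\ev{\delta_0}\mM\mT/\sqrt2$
\end{algorithmic}
\end{algorithm}

\subsection{Limitations}
We have not optimized constants or run experiments, and we claim no speedup at the parameters now used in \texttt{Muon}, where $\ell=10^{-3}$. The lower bounds concern worst-case errors and operations on whole matrices. They do not cover methods that work on submatrices or exploit the structure of a particular rounding rule. When $\log(1/\varepsilon)$ is much larger than $L$, the harmonic schedule is not the only option, since Newton-Schulz needs just $O(L+\log\log(1/\varepsilon))$ accurate products. For the linear price, we do not know whether $b\log b$ remains optimal in that regime.

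\appendix

\section{Related Work}\label{app:related}
\paragraph{Counting products.}
Adaptive polynomial iterations were developed by \citet{chen2014}, \citet{amsel2025} and \citet{grishina2025}. The best approximation to the sign function with a given number of products is the subject of \citet[Section~6.3]{simons}. More general evaluation schemes are studied by \citet{rubensson2026} and by \citet{du2026}, whose design includes a rounding constraint for one fixed format. Rational iterations \citep{nakatsukasa2016} and recursive block algorithms \citep{demmel2007} use factorizations or submatrices. They lie outside our model, and we make no claim about unrestricted bit complexity.

\paragraph{Stability and mixed precision.}
\citet{nakatsukasa2012} give conditions for a polar iteration to be backward stable. \citet{shah2024} bounds the uniform precision that Newton-Schulz needs. He also proves a lower bound on the working precision of diagonalization, which comes from rounding the input. Such a bound concerns one word length and does not count the operations that must use it. \citet{habib2024} finish a half-precision iteration with one or two accurate steps, and \citet{gao2026} refine a square root obtained from a low-precision Schur decomposition. To our knowledge, neither the harmonic schedule for the polar factor nor a lower bound like \eqref{eq:lower} has appeared before.

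\paragraph{Sources of the construction.}
The ingredients of the upper bound have long histories. Repeated preconditioning with inaccurate factors and accurate products is due to \citet{rump2009}. Shifted versions for positive definite matrices appear in \citet{ogita2012} and \citet{fukaya2020}. Recursing twice on half of the bits is the idea of the fast greatest common divisor algorithm \citep{schonhage1971}, also used in lattice reduction \citep{novocin2011}. Nested iterative refinement in a binary cascade of precisions is due to \citet{kielbasinski1981}, and our method is named after it. The iteration in Lemma~\ref{lem:factor} is that of \citet{niklasson2004}, and the Newton step for Lyapunov equations is that of \citet{roberts1980}. What we add is a way of interleaving these steps that gives load $O(b)$ using products alone.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
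We begin with three standard facts. If $\mA$ and $\mB$ are positive definite, the solution of $\mA\mS+\mS\mB=\mR$ is $\int_0^\infty e^{-t\mA}\mR e^{-t\mB}\,dt$, so
\begin{equation}\label{eq:sylvester}
\|\mS\|\le\frac{\|\mR\|}{\lambda_{\min}(\mA)+\lambda_{\min}(\mB)}.
\end{equation}
The difference $\mS=\mA^{1/2}-\mB^{1/2}$ satisfies $\mA^{1/2}\mS+\mS\mB^{1/2}=\mA-\mB$. Hence
\begin{equation}\label{eq:sqrt}
\|\mA^{1/2}-\mB^{1/2}\|\le\|\mA-\mB\|\qquad\text{if }\mA\succ0,\ \mB\succeq\mI.
\end{equation}
Finally, for nonsingular square $\mA$ and $\mB$, \citet{li1995} proves
\begin{equation}\label{eq:li}
\|\polar(\mA)-\polar(\mB)\|\le\frac{2\|\mA-\mB\|}{\sigma_{\min}(\mA)+\sigma_{\min}(\mB)}.
\end{equation}

The next lemma does the bookkeeping.

\begin{lemma}\label{lem:formula}
(a) Consider an expression with a bounded number of operations. Suppose that $R\ge2$ bounds the norms of its inputs, the absolute values of its coefficients, and $1/\delta$. Then it can be evaluated to error $\delta$ with products of precision $O(\log R)$.

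(b) Suppose that the products of a program fall into levels $j=0,1,\dots$, where level $j$ has $O(n_j)$ products of precision $O(\beta/n_j)$, and $n_{j+2}\ge2n_j>0$. Then the load is $O(\beta)$.
\end{lemma}
\begin{proof}
(a) At any precision $p\ge1$, all exact and computed intermediate results have norm $R^{O(1)}$. Each operation multiplies the largest error so far by $R^{O(1)}$ and adds at most $R^{O(1)}2^{-p}$. The final error is therefore $R^{O(1)}2^{-p}$. Symmetrizing does not increase the distance to a symmetric matrix.

(b) Products of precision at least $p$ occur only in levels with $n_j=O(\beta/p)$. These $n_j$ grow geometrically along even and along odd $j$, so their sum is $O(\beta/p)$.
\end{proof}

\subsection{Preconditioning and inversion}
\begin{lemma}\label{lem:precond}
Let $\mA$ be symmetric with eigenvalues in $[1/(16\cdot2^{2^j}),1]$. Then $\mQ=\textsc{Precond}_j(\mA)$ satisfies $\|\mQ^\T\mA\mQ-\mI\|\le\frac12-2^{-j-2}$. The load is $O(2^j)$.
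\end{lemma}
\begin{proof}
For $j=0$, fix a polynomial $h$ with $|yh(y)^2-1|\le1/8$ on $[1/32,1]$. Evaluating $h(\mA)$ at a large enough constant precision gives the bound $1/4$.

Assume the claim for $j$ and consider \eqref{eq:precond}, where $D=2^{2^j}\ge2$ and $\mI/(16D^2)\preceq\mA\preceq\mI$. The matrix $\mA_1=\frac12\mA+\frac1{16D}\mI$ has eigenvalues in $[1/(16D),1]$, so the first call is valid. Moreover,
\[
\tfrac12\mA\preceq\mA_1\preceq(D+\tfrac12)\mA,\qquad \tfrac12\mI\preceq\mQ_1^\T\mA_1\mQ_1\preceq\tfrac32\mI .
\]
Thus $\frac14\mQ_1^\T\mA\mQ_1$ has eigenvalues in $[1/(8D+4),3/4]\subset[1/(10D),3/4]$. Since $\delta=1/(200D^2)$, the eigenvalues of $\mA_2$ lie in $[1/(16D),1]$, and the second call is valid too.

Both calls return matrices with $\|\mQ_i\|^2\le24D$. Put $\overline\mQ=\frac12\mQ_1\mQ_2$, so that $\|\overline\mQ\|\le12D$. Then
\[
\|\overline\mQ^\T\mA\overline\mQ-\mQ_2^\T\mA_2\mQ_2\|\le24D\delta,\qquad
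\|\mQ^\T\mA\mQ-\overline\mQ^\T\mA\overline\mQ\|\le24D\delta+\delta^2\le25D\delta .
\]
As $D\ge2^{j+1}$, we have $49D\delta\le1/(4D)\le2^{-j-3}$. Adding this to the bound for $\mQ_2$ proves the claim for $j+1$.

At depth $i$ of the recursion for $\textsc{Precond}_j$ there are $2^i$ calls. Each performs $O(1)$ products of precision $O(2^{j-i})$. Lemma~\ref{lem:formula}(b) gives the load.
\end{proof}

\begin{lemma}\label{lem:factor}
Let $K\ge4$ and $0<\delta\le1/2$. The following routines have load $O(\log(K/\delta))$.
\begin{enumerate}
\item[(a)] For symmetric $\mY$ with eigenvalues in $[1/K,1]$, $\textsc{Factor}(\mY,\delta)$ returns $\mZ$ with $\|\mZ^\T\mY\mZ-\mI\|\le\delta$. Moreover, $\sigma(\mZ)\subset[1/K,K]$ and $\|\mZ\mZ^\T-\mY^{-1}\|\le3K\delta$.
\item[(b)] For square $\mX$ with $\sigma(\mX)\subset[1/K,K]$, $\textsc{Invert}(\mX,\delta)$ returns $\mG$ with $\|\mG-\mX^{-\T}\|\le\delta$.
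\end{enumerate}
\end{lemma}
\begin{proof}
(a) Compute $\mQ=\textsc{Precond}_j(\mY)$ for the least $j$ with $16\cdot2^{2^j}\ge K$, and $\mB\ev{\delta/12}\mQ^\T\mY\mQ$. Then $\|\mB-\mI\|\le3/5$. Put $r_i=(3/5)^{2^i}$ and iterate
\[
\mW_0=\mI,\qquad \mW_{i+1}\ev{r_i^2/100}\tfrac12\mW_i(3\mI-\mW_i^\T\mB\mW_i).
\]
We claim that the residual $\mR_i=\mI-\mW_i^\T\mB\mW_i$ has norm at most $r_i$. This holds for $i=0$. The exact update has residual $(3\mR_i^2+\mR_i^3)/4$, of norm at most $0.9r_i^2$. Any matrix whose residual has norm at most $3/5$ has norm at most $2$. An error of norm $e=r_i^2/100$ therefore changes the residual by at most $\frac85(4e+e^2)\le0.08r_i^2$, which proves the claim.

Stop at the first $i$ with $r_i\le\delta/3$. Then $\|(\mQ\mW_i)^\T\mY\mQ\mW_i-\mI\|\le\delta/3+4\delta/12$, and in particular $\|\mY^{1/2}\mQ\mW_i\|\le1.2$. Computing $\mZ\ev{\delta/12}\mQ\mW_i$ adds at most $\delta/4$ to the residual, so $\|\mZ^\T\mY\mZ-\mI\|\le\delta$. The squared singular values of $\mZ$ then lie in $[1/2,3K/2]$, and
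\[
\|\mY^{-1}-\mZ\mZ^\T\|=\big\|\mZ\big((\mZ^\T\mY\mZ)^{-1}-\mI\big)\mZ^\T\big\|\le\tfrac32K\cdot2\delta .
\]
The call to \textsc{Precond} has load $O(\log K)$. Step $i$ of the iteration has precision $O(2^i)$, and these precisions sum to $O(\log(1/\delta))$. The remaining $O(1)$ products have precision $O(\log(K/\delta))$.

(b) Let $\tau\le1/(4K^4)$ and compute $\mY\ev{\tau}\mX^\T\mX/(2K^2)$, which has eigenvalues in $[1/(4K^4),1]$. Let $\mZ=\textsc{Factor}(\mY,\tau)$ and $\mG\ev{\tau}\mX\mZ\mZ^\T/(2K^2)$. By (a) and the identity $\mA^{-1}-\mB^{-1}=\mA^{-1}(\mB-\mA)\mB^{-1}$, the matrix $\mG$ is within $K^{O(1)}\tau$ of $\mX(\mX^\T\mX)^{-1}=\mX^{-\T}$. Take $\tau=\delta/K^{C}$ for a large enough constant $C$.
\end{proof}

When $\mX$ is known to be symmetric, we symmetrize the output of \textsc{Invert}. Next we record the effect of an inexact Newton step.

\begin{lemma}\label{lem:newton}
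Let $\mX$ be square with $\sigma(\mX)\subset[1/K,K]$, where $K\ge4$, and let $\|\mG-\mX^{-\T}\|\le\gamma\le1$. Put $K'=2\sqrt K$ and $\mX'=(\mX+\mG)/K'$. Then $\sigma(\mX')\subset[1/K',K']$ and $\|\polar(\mX')-\polar(\mX)\|\le\gamma$. If $\mX$ is positive definite and $\mG$ is symmetric, then $\mX'$ is positive definite.
\end{lemma}
\begin{proof}
The matrix $\mX+\mX^{-\T}$ has the same polar factor as $\mX$, and its singular values lie in $[2,K+1]$. Hence $\sigma(\mX+\mG)\subset[1,K+2]\subset[1,K'^2]$, and \eqref{eq:li} bounds the change in the polar factor. In the positive definite case $\mX+\mG\succeq\mI$.
\end{proof}

If $K_{j+1}=2\sqrt{K_j}$ and $\log K_0=2+\lambda$ with $\lambda\ge0$, then
\begin{equation}\label{eq:K}
\log K_j=2+\lambda2^{-j}.
\end{equation}
In particular $4\le K_{j+1}\le K_j$.

\subsection{Lyapunov equations}
Write $\cL_\mH(\mS)=\mH\mS+\mS\mH$. If $\mH$ is symmetric with eigenvalues in $[1/K,K]$, then $\|\cL_\mH\|\le2K$, and $\|\cL_\mH^{-1}\|\le K/2$ by \eqref{eq:sylvester}.

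\begin{lemma}\label{lem:lyap}
Let $\mH$ be symmetric with eigenvalues in $[1/K,K]$, where $K\ge4$. Let $\|\mR\|\le1$ and $0<\delta\le1/2$. Then $\cL_\mH^{-1}(\mR)$ can be computed to error $\delta$ with load $O(\log(K/\delta))$.
\end{lemma}
\begin{proof}
The parameters in this proof are separate from those of Algorithm~\ref{alg:cascade}.

\step{Step 1: Choosing the parameters.}
Let $r_j=1$ for even $j$ and $r_j=2$ for odd $j$, and put $n_j=r_0\cdots r_{j-1}=2^{\lfloor j/2\rfloor}$. Starting from $K_0=K$ and $\delta_0=\delta$, define
\[
K_{j+1}=2\sqrt{K_j},\qquad \gamma_j=\delta_j/K_j^5,\qquad \delta_{j+1}=\gamma_j^{1/r_j}.
\]
Let $s_j=\log(1/\delta_j)$, let $\lambda$ be as in \eqref{eq:K}, and put $\beta=s_0+\lambda\ge1$. We have $n_{j+1}s_{j+1}=n_j(s_j+5\log K_j)$. Since $\sum_{i<j}n_i\le3n_j$ and $\sum_i n_i2^{-i}=3$, it follows that
\[
n_js_j\le s_0+15\lambda+30n_j .
\]
Let $J$ be the first index with $n_J\ge\beta$. Then $s_J\le45$ and $K_J\le8$. For $j\le J$ we have $n_j\le2\beta$, and so
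\begin{equation}\label{eq:levels}
s_j+\log K_j=O(\beta/n_j).
\end{equation}

\step{Step 2: Building a chain of equations.}
Put $\mH_0=\mH$. For $j<J$, compute once and store
\[
\mG_j=\textsc{Invert}(\mH_j,\gamma_j),\qquad \mH_{j+1}=(\mH_j+\mG_j)/K_{j+1}.
\]
By Lemma~\ref{lem:newton}, $\mH_j$ is symmetric with eigenvalues in $[1/K_j,K_j]$. By \eqref{eq:levels}, the load of this step is $\sum_jO(\beta/n_j)=O(\beta)$. We abbreviate $\cL_j=\cL_{\mH_j}$.

\step{Step 3: Solving recursively.}
We construct routines $\textsc{Solve}_j$ which, given any $\mR$ with $\|\mR\|\le1$, return $\mS_*=\cL_j^{-1}(\mR)$ to error $\delta_j$.

For $j=J$, iterate $\mS\mapsto\mS+(\mR-\cL_J(\mS))/16$ from zero. An error $\mE$ is mapped to $\frac12\big((\mI-\mH_J/8)\mE+\mE(\mI-\mH_J/8)\big)$, so its norm is multiplied by at most $63/64$. A constant number of steps at constant precision reaches error $2^{-45}\le\delta_J$.

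For $j<J$, compute
\[
\mR'\ev{\gamma_j}(\mR+\mG_j\mR\mG_j)/K_{j+1},\qquad
\mS_1=K_j^2\,\textsc{Solve}_{j+1}(\mR'/K_j^2).
\]
The call is valid because $\|\mR'\|\le(1+(K_j+1)^2)/4+1\le K_j^2$. Multiplying $\cL_j(\mS_*)=\mR$ by $\mH_j^{-1}$ on both sides gives $\mH_j^{-1}\mS_*+\mS_*\mH_j^{-1}=\mH_j^{-1}\mR\mH_j^{-1}$. Using $\|\mS_*\|\le K_j/2$, we obtain
\[
\|\cL_{j+1}(\mS_*)-\mR'\|\le\frac{\gamma_jK_j+\gamma_j(2K_j+1)}{K_{j+1}}+\gamma_j\le2K_j\gamma_j .
\]
Hence $\mS'=\cL_{j+1}^{-1}(\mR')$ satisfies $\|\mS'-\mS_*\|\le K_j^2\gamma_j$. Also $\|\mS_1-\mS'\|\le K_j^2\delta_{j+1}$.

If $r_j=1$, return $\mS_1$. Its error is at most $2K_j^2\gamma_j\le\delta_j$. If $r_j=2$, put $\rho=K_j^4\delta_{j+1}$, compute
\[
\mR''\ev{\gamma_j}\mR'-\cL_{j+1}(\mS_1),\qquad \mS_2=\mS_1+\rho\,\textsc{Solve}_{j+1}(\mR''/\rho),
\]
and return $\mS_2$. This call is valid because $\|\mR''\|\le2K_j^3\delta_{j+1}+\gamma_j\le\rho$. We have $\|\mS_2-\mS'\|\le\rho\delta_{j+1}+K_j\gamma_j/2$ and $\delta_{j+1}^2=\gamma_j$. The error is therefore at most $(K_j^4+K_j/2+K_j^2)\gamma_j\le\delta_j$.

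\step{Step 4: Counting.}
One call to $\textsc{Solve}_0$ leads to $n_j$ calls to $\textsc{Solve}_j$. Each performs $O(1)$ products on matrices of norm $K_j^{O(1)}$. By Lemma~\ref{lem:formula}(a) and \eqref{eq:levels}, precision $O(\beta/n_j)$ suffices. Lemma~\ref{lem:formula}(b) gives load $O(\beta)$.
\end{proof}

\subsection{The polar factor}
\begin{lemma}\label{lem:refine}
Let $\mX$ be square with $\sigma(\mX)\subset[1/K,K]$, where $K\ge4$. Suppose that $\|\mV-\polar(\mX)\|\le\eta\le1/(4K^2)$. Then the output of \eqref{eq:refine} satisfies $\|\mV'-\polar(\mX)\|\le16K^2\eta^2$. The load is $O(\log(1/\eta))$.
\end{lemma}
\begin{proof}
Let $\mX=\mU\mH$ be the polar decomposition. Write $\mV=\mU(\mI+\mF)$, and split $\mF=\mP+\mS$ into its symmetric and skew-symmetric parts. All three matrices have norm at most $\eta$. Since $\frac12(3\mI-\mV^\T\mV)=\mI-\mP-\frac12\mF^\T\mF$, the computed matrices satisfy
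\[
\mW=\mU(\mI+\mS+\mE_1),\quad\|\mE_1\|\le3\eta^2,\qquad
\mC=\mH-\mS\mH+\mE_2,\quad\|\mE_2\|\le4K\eta^2 .
\]
Hence $\|\widehat\mH-\mH\|\le\|\mC-\mH\|\le2K\eta\le1/(2K)$. The eigenvalues of $\widehat\mH$ lie in $[1/(2K),2K]$, and $\|\mC^\T-\mC\|\le1$. So Lemma~\ref{lem:lyap} computes $\widehat\mS$ with load $O(\log(1/\eta))$. The other $O(1)$ products have precision $O(\log(1/\eta))$.

Now $\mC^\T-\mC=\cL_\mH(\mS)+\mE_2^\T-\mE_2$, which gives
\[
\|\mC^\T-\mC-\cL_{\widehat\mH}(\mS)\|\le8K\eta^2+4K\eta^2 .
\]
Since $\|\cL_{\widehat\mH}^{-1}\|\le K$, we get $\|\widehat\mS-\mS\|\le13K^2\eta^2$ and $\|\widehat\mS\|\le5\eta$. Finally,
\[
(\mI+\mS+\mE_1)(\mI-\widehat\mS)-\mI=(\mS-\widehat\mS)+\mE_1-(\mS+\mE_1)\widehat\mS .
\]
Including the last evaluation error, $\|\mV'-\mU\|\le(13K^2+3+10+1)\eta^2\le16K^2\eta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use the notation of Algorithm~\ref{alg:cascade}. The matrix $\mY$ has eigenvalues in $[1/K_0,1]$. By Lemmas~\ref{lem:factor} and~\ref{lem:newton},
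\[
\sigma(\mX_j)\subset[1/K_j,K_j],\qquad\|\polar(\mX_{j+1})-\polar(\mX_j)\|\le\delta_{j+1}.
\]
We claim that $\|\mV_j-\polar(\mX_j)\|\le\delta_j$. Since $\sigma(\mX_J/8)\subset[1/64,1]$, the error after $T$ exact steps of degree-3 \texttt{Polar Express} for this interval is at most $(1-64^{-2})^{2^T}$ \citep[Theorem~3.3]{amsel2025}. A fixed $T$ makes this less than $2^{-16}$, which proves the claim for $j=J$. If it holds for $j+1$, then $\mV_{j+1}$ is within $\eta=2\delta_{j+1}=\sqrt{\delta_j}/(4K_j^2)$ of $\polar(\mX_j)$. Lemma~\ref{lem:refine} applies and gives error $16K_j^2\eta^2\le\delta_j$.

We have $\mX_0\polar(\mX_0)^\T=(\mX_0\mX_0^\T)^{1/2}$ and $\mY^{-1}\succeq\mI$. By Lemma~\ref{lem:factor}(a) and \eqref{eq:sqrt},
\begin{equation}\label{eq:invsqrt}
\|\mT-\mY^{-1/2}\|\le\delta_0+K_0\delta_0+3K_0\delta_0\le5K_0\delta_0 .
\end{equation}
Let $\mY_*=\frac12\mM^\T\mM$. Then $\|\mY^{-1}-\mY_*^{-1}\|\le K_0^2\delta_0$, and by \eqref{eq:sqrt} the same bound holds for the inverse square roots. Since $\polar(\mM)=\mM\mY_*^{-1/2}/\sqrt2$ and $K_0\ge16$, the output has error at most $(1+5K_0+K_0^2)\delta_0\le2K_0^2\delta_0=\varepsilon$.

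It remains to bound the load. Put $s_j=\log(1/\delta_j)$ and let $\lambda$ be as in \eqref{eq:K}. Both $s_0$ and $\lambda$ are $O(b)$. The recurrence $s_{j+1}=s_j/2+7+2\lambda2^{-j}$ gives
\[
s_j\le14+(s_0+4j\lambda)2^{-j}.
\]
Hence $J=O(\log b)$ and $\sum_{j\le J}s_j=O(b)$. The calls to \textsc{Invert} and \textsc{Refine} at level $j$ have load $O(s_{j+1})$, because $\log K_j\le s_{j+1}$. The call to \textsc{Factor} and the remaining $O(1)$ products have load $O(b)$. The total load is $O(b)$, which is the assertion by \eqref{eq:load}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We will choose errors that make the input $-\ell$ look like the input $\ell$. The difficulty is that a program can subtract nearly equal quantities and rescale the difference. In this way it can isolate an earlier error and correct it, as iterative refinement does. We therefore measure the distance between two runs by testing them against \emph{all} linear combinations of computed quantities. We show that the inaccurate products can be kept from increasing this distance by more than a constant factor, and that each accurate product improves the resolution of the program by at most $2^{O(p)}$.

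\subsection{Trajectories}
Fix a compact set $\cD$ with $[\ell,1]\subset\cD\subset[-1,1]$. For the polar factor we take $\cD=[-1,-\ell]\cup[\ell,1]$. We use diagonal inputs with entries in $\cD$, and diagonal errors. All computed matrices are then diagonal, and transposes have no effect.

Let $V$ be the real vector space whose basis consists of the symbols $\mathbf 1,x,g_1,\dots,g_N$. These stand for the identity, the input, and the results of the $N$ products. The $i$th product has a precision $p_i$ and operands $a_i,a_i'\in\spn(\mathbf1,x,g_1,\dots,g_{i-1})$. We allow $p_i=\infty$, meaning that the product is exact. The output is some $f\in V$.

One diagonal position of a run assigns a number to each symbol, and so defines a linear functional $w$ on $V$. Its error in the $i$th product is
\[
e_i(w)=w(g_i)-w(a_i)w(a_i').
\]
We call $w$ a \emph{trajectory}, and write $w\in\cT$, if $w(\mathbf1)=1$, $w(x)\in\cD$, and for every $i$
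\begin{equation}\label{eq:trajectory}
|e_i(w)|\le2^{-p_i}\|a_i\|\|a_i'\|,\qquad\text{where }\ \|v\|=\max_{w'\in\cT}|w'(v)| .
\end{equation}
This definition is recursive in $i$. The operands $a_i,a_i'$ involve only earlier symbols, and values that satisfy the first $i-1$ constraints can always be completed by performing the remaining products exactly. So $\|a_i\|$ and $\|a_i'\|$ are determined by the first $i-1$ constraints. Induction on $i$ shows that $\cT$ is compact, and that raising precisions can only shrink $\cT$.

The function $\|\cdot\|$ is a seminorm on $V$. For a functional $\lambda$ defined on a subspace containing $U$, put $\|\lambda\|_U=\sup\{|\lambda(v)|:v\in U,\ \|v\|\le1\}$. When this is finite, $|\lambda(v)|\le\|\lambda\|_U\|v\|$ on $U$, and the Hahn-Banach theorem extends $\lambda|_U$ to $V$ with the same bound. Every trajectory has $\|w\|_V\le1$.

\begin{lemma}\label{lem:trajectory}
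(a) Let $n\ge2N+1$. Every trajectory occurs in one diagonal position of a run on an $n\times n$ diagonal input with entries in $\cD$, with errors allowed by \eqref{eq:product}.

(b) If $w\in\cT$ and $\|\lambda\|_V\le1$, then $|e_i(w+\lambda)-e_i(w)|\le5\|\lambda\|_V\|a_i\|\|a_i'\|$ for every $i$.
\end{lemma}
\begin{proof}
(a) Fill the diagonal with the given trajectory and with $2N$ trajectories at which the seminorms of the operands are attained, repeating entries if necessary. The spectral norm of each operand then equals its seminorm, and \eqref{eq:trajectory} implies \eqref{eq:product}.

(b) The difference equals $\lambda(g_i)-\lambda(a_i)w(a_i')-w(a_i)\lambda(a_i')-\lambda(a_i)\lambda(a_i')$, and $\|g_i\|\le2\|a_i\|\|a_i'\|$.
\end{proof}

We need two classical facts about a polynomial $F$. The first is Chebyshev's inequality: if $F$ has degree at most $d$, then
\begin{equation}\label{eq:chebyshev}
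|F(y)|\le(2y)^d\max_{[-1,1]}|F|\qquad\text{for }y\ge1 .
\end{equation}
The second is a form of the Phragm\'en-Lindel\"of principle.

\begin{lemma}\label{lem:pl}
Let $B,\rho>0$. If a polynomial $F$ satisfies $\log|F(t)|\le A+B(t/\rho)^{1/4}$ for all $t\ge0$, then $\log|F(\zeta)|\le A+\sqrt2B$ for all complex $\zeta$ with $|\zeta|\le\rho$.
\end{lemma}
\begin{proof}
The function $\psi(\zeta)=A+\sqrt2B\operatorname{Re}\big((-\zeta/\rho)^{1/4}\big)$, with the principal branch, is harmonic off the ray $[0,\infty)$. It extends continuously to the ray with values $A+B(t/\rho)^{1/4}$, and it is at least $A+B|\zeta/\rho|^{1/4}$ everywhere. We may assume $F\not\equiv0$. Then $\log|F|-\psi$ is subharmonic off the ray, nonpositive on it, and tends to $-\infty$ at infinity. By the maximum principle it is nonpositive everywhere.
\end{proof}

\subsection{Nearby inputs cannot be told apart}
\begin{proposition}\label{prop:key}
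Suppose that $k$ products are exact and all the others have precision $p\ge1$. Let $w_0$ be the trajectory with $w_0(x)=\ell$ and no errors. If $\ell+t\in\cD$ and
\[
|t|\le\tfrac12\,2^{-9(p+9)(k+1)},
\]
then some trajectory $w$ has $w(x)=\ell+t$ and $|w(f)-w_0(f)|\le\|f\|/20$.
\end{proposition}
\begin{proof}
Put $u=2^{-p}$ and $q=p+9$. Append one more exact product, with operands $f$ and $\mathbf1$. For $j=1,\dots,k+1$, let the $j$th exact product have operands $c_j,c_j'$ and result $h_j$. Define
\[
V_0=\spn(\mathbf1,x),\qquad W_j=V_{j-1}+\spn(c_j,c_j'),\qquad V_j=W_j\oplus\spn(h_j).
\]
The last sum is direct because $W_j$ involves only symbols that precede $h_j$. Note that $f\in W_{k+1}$. For a functional $z$ on $W_j$, let $z^+$ be its extension to $V_j$ with $z^+(h_j)=z(c_j)z(c_j')$.

We say that a trajectory has \emph{slack} $\sigma\in(0,1]$ if $|e_i(w)|\le(1-\sigma)u\|a_i\|\|a_i'\|$ for every inexact product. Thus $w_0$ has slack $1$. A functional on $V_j$ is \emph{$\sigma$-reachable} if it is the restriction of a trajectory with slack $\sigma$.

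\step{Step 1: The inexact products absorb any small perturbation.}
Let $w$ be a trajectory with slack $\sigma$. Let $z$ be a functional on $W_j$ such that
\[
z(\mathbf1)=1,\qquad z(x)\in\cD,\qquad z(h_i)=z(c_i)z(c_i')\ \ (i<j),\qquad\|z-w\|_{W_j}\le\sigma u/10 .
\]
We claim that $z^+$ is $(\sigma/2)$-reachable.

Extend $z-w$ from $W_j$ to a functional $\lambda$ with $\|\lambda\|_V\le\sigma u/10$. By Lemma~\ref{lem:trajectory}(b), $w+\lambda$ satisfies the constraint of every inexact product with slack $\sigma/2$. It agrees with $z$ on $W_j$, so it also satisfies the constraints of the first $j-1$ exact products. Keep its values on the symbols that precede $h_j$, and perform all remaining products exactly. This gives a trajectory with slack $\sigma/2$ whose restriction to $V_j$ is $z^+$. The number of inexact products plays no role in this argument.

\step{Step 2: Freezing what the inexact products contribute.}
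There is a linear projection $\pi_j$ of $W_j$ onto $V_{j-1}$ such that
\begin{equation}\label{eq:projection}
\|v-\pi_jv\|\le3\|v\|,\qquad\|\pi_jv\|\le4\|v\| .
\end{equation}
To see this, first consider adjoining one vector $c$ to a subspace $U$ that does not contain it. After subtracting a best approximation from $U$, we may assume $\|c\|\le\|c+y\|$ for all $y\in U$. The projection $\pi$ onto $U$ along $c$ then satisfies $\|v-\pi v\|\le\|v\|$ and $\|\pi v\|\le2\|v\|$. Composing at most two such projections gives \eqref{eq:projection}.

For a functional $z$ on $V_{j-1}$, define a functional on $V_j$ by
\[
\Phi_j(z)=\big(v\mapsto z(\pi_jv)+w_0(v-\pi_jv)\big)^+ .
\]
In words, the new part of each operand is held at the value it has in $w_0$, and the $j$th exact product is then carried out. The map $\Phi_j$ is polynomial of degree at most two. The functional $\Phi_j(z)$ extends $z$, and $\Phi_j$ maps the restriction of $w_0$ to the restriction of $w_0$.

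The functional $\Phi_j(z)$ need not be reachable. Nevertheless, we can bound its size. We claim that if $z$ on $V_i$ is $2^{-s}$-reachable, $s\ge0$ and $i\le j\le k+1$, then
\begin{equation}\label{eq:growth}
\log\big\|\Phi_j\circ\cdots\circ\Phi_{i+1}(z)\big\|_{V_j}\le2^{j-i+1}(p+8+s).
\end{equation}
We use induction on $d=j-i$. For $d=0$ the norm is at most one. Let $d\ge1$, and let $w$ be a trajectory with slack $2^{-s}$ that restricts to $z$. On $W_{i+1}$ define
\[
\nu(v)=(w_0-w)(v-\pi_{i+1}v),\qquad z_\tau=\big(w|_{W_{i+1}}+\tau\nu\big)^+ .
\]
Then $\nu$ vanishes on $V_i$, $\|\nu\|_{W_{i+1}}\le6$, and $z_1=\Phi_{i+1}(z)$. By Step 1, $z_\tau$ is $2^{-s-1}$-reachable whenever $|\tau|\le\tau_0=2^{-s}u/60$.

Fix $v\in V_j$ with $\|v\|\le1$. The function $\tau\mapsto\big(\Phi_j\circ\cdots\circ\Phi_{i+2}(z_\tau)\big)(v)$ is a polynomial of degree at most $2^d$. By induction, the logarithm of its absolute value is at most $2^d(p+9+s)$ on $[-\tau_0,\tau_0]$. By \eqref{eq:chebyshev}, passing to $\tau=1$ adds at most $2^d\log(2/\tau_0)\le2^d(p+7+s)$. The sum of these two bounds is the right side of \eqref{eq:growth}.

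\step{Step 3: The frozen computation is reachable near $\ell$.}
Let $\gamma_0(t)$ be the functional on $V_0$ with $\mathbf1\mapsto1$ and $x\mapsto\ell+t$, and put $\gamma_j(t)=\Phi_j(\gamma_{j-1}(t))$. Then $\gamma_j$ is a polynomial in $t$ of degree at most $2^j$, and $\gamma_j(0)=w_0|_{V_j}$. Let $\rho_j=\frac122^{-9qj}$. We prove by induction on $j$ that
\begin{equation}\label{eq:reachable}
\gamma_j(t)\text{ is $\tfrac12$-reachable whenever }|t|\le\rho_j\text{ and }\ell+t\in\cD .
\end{equation}
For $j=0$, use the trajectory from $\ell+t$ with no errors. Suppose that \eqref{eq:reachable} holds for the indices $0,\dots,j$, where $j\le k$. Fix $v\in V_j$ with $\|v\|\le1$, and put $F(t)=\gamma_j(t)(v)$. Since $\ell\le1/2$, we have $\ell+t\in\cD$ for all $t\in[0,1/2]$. So \eqref{eq:growth} with $s=1$ gives
\[
\log|F(t)|\le2q\cdot2^{j-i}\qquad\text{for }0\le t\le\rho_i,\quad i=0,\dots,j .
\]
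We combine these bounds into
\begin{equation}\label{eq:ray}
\log|F(t)|\le2q+4q\,(t/\rho_j)^{1/4}\qquad\text{for all }t\ge0 .
\end{equation}
For $t\le\rho_j$, take $i=j$. For $\rho_{i+1}<t\le\rho_i$ with $i<j$, we have $t/\rho_j\ge16^{j-i-1}$, and so $2^{j-i}\le2(t/\rho_j)^{1/4}$. For $t>\rho_0=1/2$, apply \eqref{eq:chebyshev} to the interval $[0,1/2]$. Using $\log(8t)\le5(2t)^{1/4}$, we get
\[
\log|F(t)|\le2^j\big(2q+\log(8t)\big)\le(2q+5)(16^j\cdot2t)^{1/4}\le4q\,(t/\rho_j)^{1/4}.
\]
This proves \eqref{eq:ray}.

By Lemma~\ref{lem:pl}, $|F|\le2^{8q}$ on the complex disc of radius $\rho_j$. The Schwarz lemma then gives $|F(t)-F(0)|\le2^{8q+1}|t|/\rho_j$ on that disc. Since $v$ was arbitrary, this is a bound on $\|\gamma_j(t)-w_0\|_{V_j}$. On $W_{j+1}$ we have $\gamma_{j+1}(t)-w_0=(\gamma_j(t)-w_0)\circ\pi_{j+1}$. Hence, for real $t$ with $|t|\le\rho_{j+1}$,
\begin{equation}\label{eq:close}
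\|\gamma_{j+1}(t)-w_0\|_{W_{j+1}}\le4\cdot2^{8q+1}\cdot2^{-9q}=2^{-p-6}\le u/10 .
\end{equation}
By construction, $\gamma_{j+1}(t)$ satisfies the relations of the first $j+1$ exact products. Step 1, applied with $w=w_0$, now proves \eqref{eq:reachable} for $j+1$.

\step{Step 4: Conclusion.}
The hypothesis says that $|t|\le\rho_{k+1}$. By \eqref{eq:reachable}, $\gamma_{k+1}(t)$ is the restriction of a trajectory $w$, and $w(x)=\ell+t$. Since $f\in W_{k+1}$, \eqref{eq:close} gives $|w(f)-w_0(f)|\le u\|f\|/10\le\|f\|/20$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:trajectory}(a), every trajectory satisfies $|w(f)-\sign w(x)|\le\varepsilon$. For \eqref{eq:lower} we use only the weaker statement
\begin{equation}\label{eq:weak}
|w(f)-\sign w(x)|\le2/3\qquad\text{for all }w\in\cT .
\end{equation}
Suppose that $k$ products have precision greater than $p$. Make them exact, and raise the precision of all other products to $p$. This shrinks $\cT$, so \eqref{eq:weak} persists, and $\|f\|\le5/3$. The outputs of trajectories from $\ell$ and from $-\ell$ differ by at least $2/3>\|f\|/20$. So the conclusion of Proposition~\ref{prop:key} is false for $t=-2\ell$, and therefore $2\ell>\frac122^{-9(p+9)(k+1)}$. Rearranging gives \eqref{eq:lower}.

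Now let $1\le k\le(L-2)/162$. Taking $p=1$ in \eqref{eq:lower} gives $N+1>(L-2)/90\ge k$, so $N\ge k$. At most $k-1$ products have precision greater than $p_{(k)}$. Taking $p=p_{(k)}$ gives
\[
p_{(k)}>\frac{L-2}{9k}-9\ge\frac{L-2}{18k}.
\]

For the last claim, let $p\ge1$ be any upper bound on the precisions, and put $\tau=2^{-p}/20$. Let $w_\pm$ be the trajectories from $\pm1$ with no errors, and put $w=w_++\tau(w_--w_+)$. Then $w(x)=1-2\tau\in[\ell,1]$, and $w$ is a trajectory by Lemma~\ref{lem:trajectory}(b). Hence
\[
1-\varepsilon\le w(f)=(1-\tau)w_+(f)+\tau w_-(f)\le1-2\tau+\varepsilon ,
\]
so $\varepsilon\ge2^{-p}/20$. If $N=0$ we could take $p=1$, contradicting $\varepsilon<1/40$. Taking $p=p_{(1)}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:adaptive}]
The set $\cD\times[-1,1]^N$ consists of two boxes, with coordinates $(x,\xi_1,\dots,\xi_N)$. Consider polynomials of degree at most $2^N$ in each variable. By Markov's inequality, each box contains a grid, of size depending only on $N$, such that the maximum modulus of any such polynomial on the box is at most $4/3$ times its maximum modulus on the grid.

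Index the diagonal by the points of both grids, repeating points if $n$ is larger. Use the input $\operatorname{diag}(x)$. When the $i$th product is requested, with operands $\mA_i,\mA_i'$ and precision $p_i$, add the error $2^{-p_i}\|\mA_i\|\|\mA_i'\|\operatorname{diag}(\xi_i)$. After the run, freeze the coefficients and precisions that were chosen, along with these norms. Every computed diagonal is then the restriction to the grids of a polynomial of the above degree.

Consider the ordinary program with these coefficients and with precisions $p_i+1$. We claim that each of its trajectories is obtained by evaluating those polynomials at a point of one of the boxes. If this holds up to product $i-1$, then $\|a_i\|\le\frac43\|\mA_i\|$ and $\|a_i'\|\le\frac43\|\mA_i'\|$. The error allowed by \eqref{eq:trajectory} is then at most $\frac89\,2^{-p_i}\|\mA_i\|\|\mA_i'\|$, so it is attained by some $\xi_i\in[-1,1]$. This proves the claim by induction.

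The output is within $1/2$ of $\sign x$ on the grids, and hence within $2/3$ on the boxes. So \eqref{eq:weak} holds for the ordinary program, and the proof of \eqref{eq:lower} applies with threshold $p+1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:composition}}\label{app:composition}
We use the trajectories of Appendix~\ref{app:lower}. Let $x_t\in V$ represent the iterate $\mX_t$. The trajectories with positive input form a continuous image of the box $[\ell,1]\times[-1,1]^N$, so their values on $x_t$ fill a compact interval $I_t^+$. Define $I_t^-$ in the same way for negative inputs. Step $t+1$ reads only $x_t$, so any admissible continuation from a value of $x_t$ can be attached to any trajectory that reaches this value. The final intervals are disjoint by Lemma~\ref{lem:trajectory}(a), and it follows that $I_t^+$ and $I_t^-$ are disjoint for every $t$.

Let $\omega_t$ be the diameter of $I_t^+\cup I_t^-$, and let $d_t\omega_t$ be the distance between the two intervals. Then $d_0=\ell$ and $d_T\ge1/3$. For a fixed $t$, let $y^\pm\in I_t^\pm$ be the closest pair of points.

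\step{Step 1: Every step satisfies $d_{t+1}\le2\cdot4^rd_t$.}
We may assume $4^rd_t\le1/2$, since $d_{t+1}\le1$. Without errors, the step applies a polynomial $F$ of degree at most $2^r$, and $F(I_t^\pm)\subset I_{t+1}^\pm$. Let $\Delta$ be the difference between the maximum and the minimum of $F$ on the convex hull of $I_t^+\cup I_t^-$. Markov's inequality gives $|F'|\le4^r\Delta/\omega_t$ on the hull. Every point of the hull is within $d_t\omega_t/2$ of one of the intervals. Hence $\Delta\le\omega_{t+1}+4^rd_t\Delta$, and so $\Delta\le2\omega_{t+1}$. Therefore
\[
d_{t+1}\omega_{t+1}\le|F(y^+)-F(y^-)|\le4^rd_t\Delta\le2\cdot4^rd_t\,\omega_{t+1}.
\]

\step{Step 2: If all products in the step have $2^{-p_i}\ge10d_t$, then $d_{t+1}\le d_t$.}
Let $w$ be a trajectory with positive input that has $w(x_t)=y^+$ and no errors in step $t+1$. Let $w_1,w_2$ be trajectories at which $x_t$ takes its two extreme values. Order them so that $\lambda=d_t(w_1-w_2)$ satisfies $\lambda(x_t)=y^--y^+$. We have $\lambda(\mathbf1)=0$ and $\|\lambda\|_V\le2d_t$. By Lemma~\ref{lem:trajectory}(b), $w+\lambda$ satisfies the constraints of step $t+1$. It is thus an admissible continuation from $y^-$, and $(w+\lambda)(x_{t+1})\in I_{t+1}^-$. Since $w(x_{t+1})\in I_{t+1}^+$, we conclude that
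\[
d_{t+1}\omega_{t+1}\le|\lambda(x_{t+1})|\le d_t\,\omega_{t+1}.
\]

\step{Step 3: Counting.}
Since $\sqrt\ell\le1/3$, the sequence $d_t$ eventually reaches $\sqrt\ell$. Until it does, Step 2 shows that it can increase only in a step that contains a product with $2^{-p_i}<10\sqrt\ell$. Such a product has $p_i>L/2-4$. By Step 1, each of these steps raises $\log d_t$ by at most $2r+1$. A total increase of $L/2$ is needed, so there are at least $L/(4r+2)$ of them. \qed

\section{Proofs of the corollaries}\label{app:corollaries}
\begin{proof}[Proof of Corollary~\ref{cor:cost}]
The assumptions on $c$ imply that multiplying its argument by a constant changes its value by at most a constant factor. By Theorem~\ref{thm:upper}, the $k$th most accurate product of Algorithm~\ref{alg:cascade} costs $O(c(b/k))$ for $k\le b$. The remaining $O(b)$ products cost $O(c(1))$ each. The total is $O\big(\sum_{k\le b}c(b/k)\big)$, which is $O(b^\alpha)$ in case (b).

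In case (a) we have $L\ge b/(1+A)$. By Theorem~\ref{thm:lower}, there is a constant $C'$ such that, for large $b$, every program has $p_{(k)}\ge b/(C'k)$ for all $k\le b/C'$. Its cost is therefore $\Omega\big(\sum_{k\le b/C'}c(b/k)\big)$. The terms are nonincreasing in $k$, so this sum is at least a constant fraction of the sum over $k\le b$. In case (b), either $L\ge b/2$ or $\log(1/\varepsilon)\ge b/2$. Either way, Theorem~\ref{thm:lower} gives $p_{(1)}=\Omega(b)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hardware}]
To carry out a product of precision $p$, round each factor to a fixed-point format with $p+\log m+O(1)$ bits relative to its largest entry. This changes the factor by at most $2^{-p-2}$ times its norm, so the exact product of the rounded factors satisfies \eqref{eq:product}. Split each rounded factor into $O(1+p/w)$ matrices of $w$-bit digits and multiply all pairs. This takes $O(1+p^2/w^2)$ machine products. Summing over the precisions $p_{(k)}\le Cb/k$ with $k\le Cb$ gives $O(b+b^2/w^2)$.
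\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inverse}]
The upper bound for $\mY^{-1}$ is Lemma~\ref{lem:factor}(b). For $\mY^{-1/2}$, run Algorithm~\ref{alg:cascade} with $K_0=1/\ell$, starting from the given $\mY$ and stopping at $\mT$. The proof of \eqref{eq:invsqrt} and the bound on the load are unchanged, and $5K_0\delta_0\le\varepsilon$.

For the lower bound, take $\cD=[\ell,1]$, and let $\varphi(y)$ be $y^{-1}$ or $y^{-1/2}$. Make the $k$ products of precision greater than $p$ exact, and raise the others to precision $p$. By Lemma~\ref{lem:trajectory}(a), every trajectory satisfies $|w(f)-\varphi(w(x))|\le1/2$. Hence $\|f\|\le\varphi(\ell)+1/2$. Since $\varphi(\ell)\ge4$, the outputs of trajectories from $\ell$ and from $4\ell$ differ by at least $\varphi(\ell)/2-1>\|f\|/20$. Proposition~\ref{prop:key} with $t=3\ell$ therefore forces $6\ell>2^{-9(p+9)(k+1)}$, and so $9(p+9)(k+1)>L-3$.
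\end{proof}

\end{document}
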